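\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\SL}{\mathrm{SL}}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\sign}{sign}

\title{On the Margin of Half-Planes in Learnable Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perceptron's compression explains why a large Euclidean margin makes learning possible, and many other norms give similar guarantees. We ask whether every class of finite VC dimension has a large margin in one of these norms. The answer is no, already for half-planes. For every Banach space in which large-margin classifiers are learnable, and every feature map from the $n\times n$ grid to its unit ball, some half-plane has margin $n^{-\Omega(1)}$. The class we use has VC dimension two, which is the smallest possible. The proof also shows that the finite quotients of $\SL_3(\ZZ)$ are expanders with respect to every Banach space of nontrivial type.
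\end{abstract}

\section{Introduction}

On data of margin $\eps$ in the Euclidean unit ball, the perceptron stops after at most $1/\eps^2$ updates~\cite{Nov}, so a few examples determine its output. Moran, Nachum, Panasoff and Yehudayoff~\cite{MNPY} derived from this compression a sparse separation lemma, generalization bounds, and a count of the well-separated partitions of a set.

To use such results for a given concept class, one looks for features under which all of its concepts have a large margin. The features need not be Euclidean. The perceptron has versions for other norms~\cite{GLS}, and a margin guarantees generalization in a still larger family of norms.

\medskip
\begin{defn}
Let $X$ be a real Banach space with unit ball $B_X$, and let $\cH$ be a class of maps $Y:\cX\to\{\pm1\}$ on a finite set $\cX$. The margin of $\cH$ in $X$ is
\[
\marg_X(\cH)=\sup_{\phi:\cX\to B_X}\ \min_{Y\in\cH}\ \sup_{w\in B_{X^*}}\ \min_{p\in\cX}\ Y(p)\langle w,\phi(p)\rangle .
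\]
Points $x_1,\ldots,x_r\in B_X$ are $\gamma$-shattered if for every $y\in\{\pm1\}^r$ there is $w\in B_{X^*}$ with $y_i\langle w,x_i\rangle\geq\gamma$ for all $i$. The space $X$ is learnable if, for some $\gamma\in(0,1)$, its $\gamma$-shattered sets have bounded size.\footnote{The same then holds for every $\gamma>0$; see Section~\ref{sec:norms}. This is equivalent to PAC learnability of linear classifiers on $B_X$ at every positive margin~\cite{ALMW}.}
\end{defn}

Classes with a fixed positive margin in a learnable space have bounded VC dimension. If the converse were true, every learnable binary problem would be a large-margin linear problem in a suitable norm. We show that the converse fails for the functions that a perceptron with two inputs computes.

\subsubsection*{Overview}

Write $[n]=\{1,\ldots,n\}$. Let $\cH_n$ be the class of half-planes
\[
Y_{a,b}(x,y)=\sign(y-ax-b),\qquad a,b\in[n],
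\]
on the grid $\cX_n=\{-n,\ldots,n\}^2$, where $\sign(0)=1$. Its VC dimension is at most two. We describe the results and the earlier work in four parts.

\textbf{(i) Balancing signs (Sections~\ref{sec:norms} and~\ref{sec:signs}).}
Learnable spaces are exactly the spaces of nontrivial type. This follows from a theorem of Pisier~\cite{Pisier}; see~\cite{Gurvits,MS,ALMW} for the connection to learning. Our main tool is an estimate, valid in all these spaces, for three isometries that satisfy the Heisenberg relation (Lemma~\ref{lem:main}).

Estimates of this form are due to Oppenheim~\cite{Opp} and to de Laat and de la Salle~\cite{dLdlS}, under the stronger assumption of uniform convexity. In place of uniform convexity, we use the classical fact that a lacunary sequence of frequencies can imitate any sequence of signs. This fact also appears in Bourgain's Hausdorff--Young inequality~\cite{Bourgain}, which Lafforgue~\cite{Laf09} applied to points and lines over non-archimedean fields. Our new step is a way to iterate it while keeping the resulting shifts short.

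\textbf{(ii) Convex separation (Section~\ref{sec:sep}).}
The main result is that for every learnable $X$ there are $C,c>0$ so that
\[
\marg_X(\cH_n)\leq Cn^{-c}.
\]
In fact, for every feature map there is a line so that the feature means of two thin strips, one on each side of it, are polynomially close (Theorem~\ref{thm:main}).

Limitations of Euclidean features were studied by Ben-David, Eiron and Simon~\cite{BES}. Hatami, Hosseini and Lovett~\cite{HHL} proved that half-planes can have polynomially small Euclidean margin; see also~\cite{ACHS}. Such results do not carry over to other norms. For example, thresholds on $n$ points have Euclidean margin of order $1/\log n$~\cite{FSSS}, but constant margin in a learnable space constructed by James~\cite{James78}. Even a uniformly convex space can have a sphere that does not uniformly embed into Hilbert space~\cite{sphere}.

Ashlagi, Livni, Moran and Waknine~\cite{ALMW} asked whether every learnable margin class embeds into a learnable Banach space. They gave a real-valued counterexample, whose sample complexity grows faster than any polynomial as the margin tends to zero. That obstruction cannot apply to a binary class, whose sample complexity has no scale parameter. As far as we know, half-planes are the first binary class of finite VC dimension shown to have no such embedding.

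\textbf{(iii) Robust concepts (Section~\ref{sec:robust}).}
Arriaga and Vempala~\cite{AV} call a concept robust if it has a large margin. We deduce that a norm that makes half-planes robust makes every finite class robust, and so admits no analog of the perceptron's compression. We also show that VC dimension two is the smallest possible, and that the dependence of the exponent $c$ on the norm is optimal up to a constant factor.

\textbf{(iv) Application for expanders (Section~\ref{sec:exp}).}
Lafforgue~\cite{Laf08,Laf09} obtained expanders with respect to all spaces of nontrivial type from lattices in $\SL_3(\mathbb{Q}_p)$, and Mendel and Naor~\cite{MN} gave a combinatorial construction. Lafforgue's work left open the case of the classical expanders $\SL_3(\ZZ/k\ZZ)$. Oppenheim~\cite{Opp} settled it for uniformly convex spaces. By combining his scheme with Lemma~\ref{lem:main}, we settle it for all spaces of nontrivial type (Theorem~\ref{thm:exp}).

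\textbf{Summary.}
Part (i) contains the new argument, and part (ii) is the main theorem. Part (iii) combines it with known facts to show that it is sharp. Part (iv) is a second use of the same argument.

\section{Learnable Norms}
\label{sec:norms}

We first note that every norm with a perceptron-like compression is learnable. A compression scheme of size $k$ for margin $\gamma$ receives a labelled sample in $B_X$ that is separated with margin $\gamma$. It keeps a sequence of at most $k$ of the examples, from which a fixed rule recovers all the labels.

\medskip
\begin{claim}
\label{clm:comp}
If $X$ has a compression scheme of finite size for some margin $\gamma\in(0,1)$, then $X$ is learnable.
\end{claim}

\begin{proof}
Distinct labellings of a $\gamma$-shattered set of size $r$ are compressed to distinct sequences. Thus $2^r\leq(2r+1)^k$, which bounds $r$.
\end{proof}

Below, $\sigma_1,\sigma_2,\ldots$ inside an expectation are independent uniform signs. A space has \emph{nontrivial type} if there are $p\in(1,2]$ and $\tau<\infty$ so that all finite sequences in it satisfy
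\[
\Big(\E\Big\|\sum_i\sigma_ix_i\Big\|^2\Big)^{1/2}\leq\tau\Big(\sum_i\|x_i\|^p\Big)^{1/p}.
\]

\medskip
\begin{theorem}[\cite{Pisier}]
\label{thm:pisier}
If $X$ does not have nontrivial type, then for every $r$ and every $\gamma<1$ there are $x_1,\ldots,x_r\in B_X$ so that $\|\sum_i\lambda_ix_i\|\geq\gamma\sum_i|\lambda_i|$ for all $\lambda\in\RR^r$.
\end{theorem}

By the Hahn--Banach theorem, these points are $\gamma$-shattered. Conversely, in a space of nontrivial type a $\gamma$-shattered set of size $r$ satisfies $\gamma r\leq\tau r^{1/p}$. So learnability and nontrivial type are the same property. We measure it by a single integer.

\medskip
\begin{defn}
A Banach space $X$ is $m$-balanced if all $x_1,\ldots,x_m\in X$ satisfy
\[
\E\Big\|\sum_{i=1}^m\sigma_ix_i\Big\|^2\leq2^{-24}\,m\sum_{i=1}^m\|x_i\|^2 .
\]
\end{defn}

We use three immediate properties.
\begin{itemize}
\item Every learnable space is $m$-balanced for some $m$. By H\"older's inequality, it suffices that $\tau^2m^{2/p-2}\leq2^{-24}$.
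\item If $X$ is $m$-balanced, then so is the space $\ell_2(\Omega;X)$ of square-summable maps from a set $\Omega$ to $X$. Indeed, the inequality can be summed over $\Omega$.
\item Any $m$ vectors of norm at most $\rho$ in an $m$-balanced space have a signed average of norm at most $2^{-12}\rho$.
\end{itemize}

\section{Balancing Signs}
\label{sec:signs}

For $c:\ZZ\to\RR$ and a finite interval $I\subset\ZZ$, denote by $c_I$ the average of $c$ over $I$. For a finitely supported $\nu:\ZZ\to\RR$, let $\hat\nu(\theta)=\sum_v\nu(v)e^{2\pi\mathrm{i}\theta v}$. Constants in $O(\cdot)$ are absolute.

\medskip
\begin{lem}[Close Averages]
\label{lem:main}
Let $V$ be an $m$-balanced space. Let $A,B,Z$ be invertible linear isometries of $V$ so that $Z$ commutes with $A$ and $B$, and
\[
AB=ZBA .
\]
Let $S,T,M\geq N\geq1$, where $M$ is an integer and $ST\geq NM$. Let $\xi\in B_V$ and $\eta\in B_{V^*}$ satisfy
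\begin{equation}
\label{eqn:inv}
\|A^s\xi-\xi\|\leq\frac1N\qquad\text{and}\qquad\|\eta\circ B^t-\eta\|\leq\frac1N
\end{equation}
for all integers $0\leq s\leq S$ and $0\leq t\leq T$. Define $c(u)=\langle\eta,Z^u\xi\rangle$ for $u\in\ZZ$. Then every two intervals $I,I'\subset\{-2M,\ldots,2M\}$ of size at least $M$ satisfy
\[
|c_I-c_{I'}|=O\big(1000^m\,N^{-1/(40m)}\big).
\]
\end{lem}

We will show that $c$ has almost no component at any frequency $\theta$ that is not too far from $1/M$. A signed average of $m$ vectors $B^{t_i}\xi$ is much shorter than $\xi$, but we do not control the signs. We therefore apply a power $A^s$, chosen after the signs are known. This shifts the $i$'th term by $Z^{st_i}$. When the $t_i$ are lacunary, a single $s$ makes the shift close to an odd number of half-periods for the negative signs, and to an even number for the positive ones. The norm has dropped, but the component at frequency $\theta$ has survived. Repeating this shows that the component was small to begin with.

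It is important to apply a power of $A$ after each round. The total shift then grows only linearly with the number of rounds, which lets us combine different frequencies. The next lemma does the combining; it is a calculation that appears in Appendix~\ref{app:fourier}.

\medskip
\begin{lem}
\label{lem:fourier}
Let $J\geq1$ and $R\geq3$ be integers, let $D=16^J$, and let $M\geq2D^2$ be an integer. Let $c:\ZZ\to[-1,1]$. Assume that for every $h\in[M/D^2,MD]$ and every $\theta\in[\frac1{2h},\frac1h]$ there is $\nu:\ZZ\to\RR$ so that
\begin{enumerate}[label=(\alph*)]
\item $\nu$ is supported in $[0,JRh]$ and $\sum_v|\nu(v)|\leq1$,
\item $|\sum_v\nu(v)c(u+v)|\leq3D^{-3}$ for all $u\in\ZZ$, and
\item $|\hat\nu(\theta')|\geq2^{-J}$ whenever $|\theta'-\theta|\leq\frac1{Rh}$.
\end{enumerate}
Then $|c_I-c_{I'}|=O(R^{3/2}J2^{-J})$ for every two intervals $I,I'\subset\{-2M,\ldots,2M\}$ of size at least $M$.
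\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $R=100^m$, and let $J$ be the largest integer with $(2^{12}R)^J\leq N$. Since $2^{12}R\leq2^{20m}$,
\[
2^{-J/2}\leq\sqrt2\,N^{-1/(40m)} .
\]
If $J=0$, the lemma follows from $|c|\leq1$. Assume that $J\geq1$ and set $D=16^J$, so that
\begin{equation}
\label{eqn:room}
D^3R^J\leq N .
\end{equation}
In particular, $M\geq 2D^2$. As $R^{3/2}=1000^m$ and $J2^{-J}=O(2^{-J/2})$, it suffices to verify the assumption of Lemma~\ref{lem:fourier}. Fix $h\in[M/D^2,MD]$ and $\theta\in[\frac1{2h},\frac1h]$.

{\em Part I: The norm decreases exponentially.}
By~\eqref{eqn:room}, both $h$ and $T$ are at least $R^J$. Define the positive integers
\[
t_0=\Big\lfloor\frac{\min\{h,T\}}{R^J}\Big\rfloor,\qquad
t_{k,i}=t_0R^{k-1}100^{i-1}\qquad(k\in[J],\ i\in[m]).
\]
Start with $\xi_0=\xi$. In round $k=1,\ldots,J$, choose signs $\sigma_{k,1},\ldots,\sigma_{k,m}$ so that
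\[
\Big\|\frac1m\sum_i\sigma_{k,i}B^{t_{k,i}}\xi_{k-1}\Big\|\leq2^{-12}\|\xi_{k-1}\| .
\]
Record the signs in the digits of a number $\alpha_k\in[0,\frac{50}{99}]$, and update:
\[
\alpha_k=\sum_{i:\,\sigma_{k,i}=-1}\frac{50}{100^{i}},\qquad
s_k=\Big\lfloor\frac{\alpha_k}{\theta t_0R^{k-1}}\Big\rfloor,\qquad
\xi_k=A^{s_k}\,\frac1m\sum_i\sigma_{k,i}B^{t_{k,i}}\xi_{k-1}.
\]
After the last round, $\|\xi_J\|\leq2^{-12J}=D^{-3}$.

{\em Part II: The shifts are short.}
Let $r_k=s_k+\cdots+s_J$ and $r_{J+1}=0$. Summing a geometric series gives
\begin{equation}
\label{eqn:tail}
0\leq r_k\leq\frac1{\theta t_0R^{k-1}} .
\end{equation}
The integers $v_{k,i}=t_{k,i}r_k$ therefore satisfy
\begin{equation}
\label{eqn:short}
0\leq v_{k,i}\leq\frac{100^{m-1}}{\theta}\leq\frac{Rh}{50}.
\end{equation}
With $\delta_v$ denoting the indicator of $v$, define the convolution
\[
\nu=\nu_1*\cdots*\nu_J,\qquad\text{where}\quad\nu_k=\frac1m\sum_i\sigma_{k,i}\,\delta_{v_{k,i}} .
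\]
Property (a) follows from~\eqref{eqn:short}.

To prove (b), expand $\xi_J$ and move all powers of $A$ to the right using $A^sB^t=Z^{st}B^tA^s$. The factor $A^{s_j}$ passes $B^{t_{k,i}}$ exactly when $k\leq j$. Hence
\[
\xi_J=\frac1{m^J}\sum_{i_1,\ldots,i_J}\Big(\prod_k\sigma_{k,i_k}\Big)\,
B^{\sum_kt_{k,i_k}}\,Z^{\sum_kv_{k,i_k}}\,A^{r_1}\xi .
\]
The exponent of $B$ is at most $t_0R^J\leq T$. For the exponent of $A$, note that $t_0\geq\min\{h,T\}/(2R^J)$ and $h/T\leq DM/T\leq DS/N$. Together with $S\geq N$ and~\eqref{eqn:room}, this gives
\[
r_1\leq\frac{2h}{t_0}\leq4R^J\max\Big\{1,\frac hT\Big\}\leq\frac{4R^JD}{N}\,S\leq S .
\]
So~\eqref{eqn:inv} allows us to erase the powers of $A$ and $B$ when we apply $\eta$. For every $u\in\ZZ$,
\[
\Big|\sum_v\nu(v)c(u+v)\Big|\leq|\langle\eta,Z^u\xi_J\rangle|+\frac2N\leq3D^{-3}.
\]

{\em Part III: The frequency $\theta$ survives.}
Fix $k$ and $i$. Let $\omega=0$ if $\sigma_{k,i}=1$, and $\omega=\frac12$ otherwise. The number $100^{i-1}\alpha_k$ is within $\frac1{100}$ of $\ZZ+\omega$. By the choice of $s_k$,
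\[
\big|\theta t_{k,i}s_k-100^{i-1}\alpha_k\big|\leq\theta t_{k,i}\leq\frac{t_0R^J}{100h}\leq\frac1{100}.
\]
By~\eqref{eqn:tail}, we have $0\leq\theta t_{k,i}r_{k+1}\leq100^{i-1}/R\leq\frac1{100}$. Since $v_{k,i}=t_{k,i}(s_k+r_{k+1})$, the number $\theta v_{k,i}$ is within $\frac3{100}$ of $\ZZ+\omega$.

If $|\theta'-\theta|\leq\frac1{Rh}$, then~\eqref{eqn:short} shows that $\theta'v_{k,i}$ is within $\frac1{20}$ of $\ZZ+\omega$. The real part of $\sigma_{k,i}e^{2\pi\mathrm{i}\theta'v_{k,i}}$ is thus at least $\cos(\pi/10)>\frac12$. It follows that $|\hat\nu_k(\theta')|\geq\frac12$ for every $k$, which proves (c).
\end{proof}

\section{Convex Separation}
\label{sec:sep}

A partition has a small margin if the convex hulls of its two sides are close. We now exhibit two close points in these hulls. For $n\geq12$, let
\[
N=\lfloor(n/12)^{1/6}\rfloor\qquad\text{and}\qquad L=2N^3,
\]
so that $3L^2\leq n$. For $a\in[L]$ and $b\in[L^2]$, consider the two strips
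\[
K^{\pm}_{a,b}=\{(x,\,ax+b\pm u):x\in[L],\ u\in[N]\}\subset\cX_n .
\]
The half-plane $Y_{a,b}$ is $1$ on $K^+_{a,b}$ and $-1$ on $K^-_{a,b}$.

\medskip
\begin{theorem}[Half-planes have no margin]
\label{thm:main}
Let $X$ be $m$-balanced, let $n\geq12$, and let $\phi:\cX_n\to B_X$ be any map. Let $\mu^\pm_{a,b}$ be the average of $\phi$ over $K^\pm_{a,b}$. Then
\[
\E_{a\in[L],\,b\in[L^2]}\big\|\mu^+_{a,b}-\mu^-_{a,b}\big\|=O\big(1000^m\,n^{-1/(240m)}\big).
\]
In particular, $\marg_X(\cH_n)=O\big(1000^m\,n^{-1/(240m)}\big)$.
\end{theorem}

\begin{proof}
Let $V=\ell_2(\ZZ^3;X)$, which is $m$-balanced. A triple $(x,y,a)$ stands for the point $(x,y)$ together with the line of slope $a$ through it. We can turn the line about the point, slide the point along the line, or raise both:
\begin{align*}
(Af)(x,y,a)&=f(x,y,a+1),\\
(Bf)(x,y,a)&=f(x+1,y+a,a),\\
(Zf)(x,y,a)&=f(x,y+1,a).
\end{align*}
These are invertible isometries of $V$, and $Z$ commutes with $A$ and $B$. Both $(ABf)(x,y,a)$ and $(ZBAf)(x,y,a)$ equal $f(x+1,y+a+1,a+1)$.

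For each $a,b$, choose $w_{a,b}\in B_{X^*}$ with
\[
\langle w_{a,b},\mu^+_{a,b}-\mu^-_{a,b}\rangle=\|\mu^+_{a,b}-\mu^-_{a,b}\| .
\]
Consider the following subsets of $\ZZ^3$, of sizes $L^4$ and $4L^4$:
\begin{align*}
\Omega&=\{(x,y,a):x,a\in[L],\ y-ax\in[L^2]\},\\
\Omega'&=\{(x,y,a):x,a\in[L],\ -L^2<y\leq3L^2\}.
\end{align*}
Define $\xi\in B_V$ and $\eta\in B_{V^*}$ by
\[
\xi(x,y,a)=\frac{\phi(x,y)}{2L^2}\ \text{ on }\Omega',\qquad
\eta(x,y,a)=\frac{w_{a,y-ax}}{L^2}\ \text{ on }\Omega,
\]
and by zero elsewhere. The pairing of $\eta$ with $V$ is by summation over $\ZZ^3$.

Turning the line does not change the point. So for $0\leq s\leq N$, the vector $A^s\xi-\xi$ has at most $8sL^3$ nonzero entries, each of norm at most $1/(2L^2)$. Sliding the point does not change the line. So for $0\leq t\leq N$, the functional $\eta\circ B^t-\eta$ has at most $2tL^3$ nonzero entries, each of norm at most $1/L^2$. Both norms are therefore at most $\sqrt{2N/L}=1/N$. Thus Lemma~\ref{lem:main} applies with $S=T=M=N$.

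If $(x,y,a)\in\Omega$ and $|u|\leq N$, then $(x,y+u,a)\in\Omega'$. For such $u$,
\[
c(u)=\langle\eta,Z^u\xi\rangle=\frac12\E_{x,a\in[L],\,b\in[L^2]}\langle w_{a,b},\phi(x,ax+b+u)\rangle .
\]
Taking $I=[N]$ and $I'=-[N]$, we get
\[
\frac12\E_{a,b}\|\mu^+_{a,b}-\mu^-_{a,b}\|=c_I-c_{I'}=O\big(1000^mN^{-1/(40m)}\big).
\]
This is the first statement, since $N\geq\frac12(n/12)^{1/6}$. For the second, if some $w\in B_{X^*}$ realizes $Y_{a,b}$ with margin $\eps$, then $\|\mu^+_{a,b}-\mu^-_{a,b}\|\geq\langle w,\mu^+_{a,b}-\mu^-_{a,b}\rangle\geq2\eps$.
\end{proof}

\begin{rem}
Adding a threshold or allowing errors does not help. The two strips have equal sizes, so on their union the average hinge loss of any predictor $\langle w,\phi(\cdot)\rangle-\beta$ is at least $1-\frac12\|w\|\,\|\mu^+_{a,b}-\mu^-_{a,b}\|$. For a fixed learnable space and most half-planes, loss below $\frac12$ therefore requires $\|w\|\geq n^{\Omega(1)}$.
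\end{rem}

\section{Robust Concepts}
\label{sec:robust}

Theorem~\ref{thm:main} says that half-planes alone determine whether a norm is learnable.

\medskip
\begin{cor}
\label{cor:dich}
Every Banach space $X$ satisfies exactly one of the following.
\begin{enumerate}[label=(\roman*)]
\item $X$ is learnable, and there are $C,c>0$ so that $\marg_X(\cH_n)\leq Cn^{-c}$ for all $n$.
\item Every finite class $\cH$ has $\marg_X(\cH)=1$, and $X$ has no compression scheme of finite size for any margin $\gamma\in(0,1)$.
\end{enumerate}
\end{cor}

\begin{proof}
If $X$ is learnable, apply Theorem~\ref{thm:main}. Otherwise, for every $\gamma<1$ we can map the domain of $\cH$ bijectively to a $\gamma$-shattered set, and Claim~\ref{clm:comp} rules out compression.
\end{proof}

The bound in (i) is inherited by every class whose restrictions contain the classes $\cH_n$. Examples are halfspaces in $\RR^d$ for $d\geq2$ and discs in the plane.

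The exponent $\Theta(1/m)$ in Theorem~\ref{thm:main} cannot be improved.

\medskip
\begin{example}
For $q\geq2$, the space $\ell_q$ satisfies $\E\|\sum_i\sigma_ix_i\|^2\leq(q-1)\sum_i\|x_i\|^2$ (see~\cite{BCL}). It is therefore $m$-balanced for $m=\lceil2^{24}q\rceil$. A class $\cH$ of size $k$ has margin $k^{-1/q}$ under the map $\phi(p)=k^{-1/q}(Y(p))_{Y\in\cH}$. Hence $\marg_{\ell_q}(\cH_n)\geq n^{-2/q}=n^{-O(1/m)}$.
\end{example}

This embedding uses only the size of the class. So for fixed $m$ and large $n$, the geometry of half-planes gains at most a constant factor in the exponent. If $m$ may depend on $n$, then a constant margin requires $m=\Omega(\sqrt{\log n})$, and $m=O(\log n)$ suffices. We do not know which of these two bounds is closer to the truth.

The VC dimension cannot be improved either. The following claim combines two theorems of James with the known tree structure of classes of VC dimension one~\cite{BD}.

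\medskip
\begin{claim}
There is a learnable space $X$ so that $\marg_X(\cH)\geq\frac1{10}$ for every finite class $\cH$ of VC dimension one.
\end{claim}

\begin{proof}
There is a nonreflexive space $X$ of type $2$~\cite{James78}. In every nonreflexive space there are $z_1,z_2,\ldots\in B_X$ and $w_1,w_2,\ldots\in B_{X^*}$ so that $\langle w_j,z_i\rangle$ is $\frac12$ for $j\leq i$ and $0$ for $j>i$~\cite{James64}. Set $z_0=0$.

Flipping all the labels at a point $p$ amounts to negating $\phi(p)$. We may thus assume that the constant $-1$ belongs to $\cH$. Let $C_p=\{Y\in\cH:Y(p)=1\}$. No pair of points is shattered, so every two of these sets are nested or disjoint. We can therefore order $\cH$ as $Y_1,\ldots,Y_k$ so that each $C_p$ is an interval $\{Y_j:l_p<j\leq r_p\}$, with $0\leq l_p\leq r_p\leq k$. The map
\[
\phi(p)=\tfrac15\,(2z_{r_p}-2z_{l_p}-z_k)
\]
takes values in $B_X$ and satisfies $\langle w_j,\phi(p)\rangle=Y_j(p)/10$.
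\end{proof}

\section{Application for Expanders}
\label{sec:exp}

For distinct $i,j\in[3]$, let $e_{ij}\in\SL_3(\ZZ)$ be the identity matrix with an additional $1$ in position $(i,j)$.

\medskip
\begin{theorem}
\label{thm:exp}
For every Banach space $X$ of nontrivial type there is $C>0$ so that the following holds. For every finite quotient $G$ of $\SL_3(\ZZ)$ and every $f:G\to X$ with $\sum_gf(g)=0$,
\[
\sum_{g\in G}\|f(g)\|^2\leq C\max_{i\neq j}\sum_{g\in G}\|f(ge_{ij})-f(g)\|^2 .
\]
\end{theorem}

The idea of rearranging a product of six averages and then using bounded generation is Oppenheim's~\cite{Opp}. Lemma~\ref{lem:main} supplies the step that required uniform convexity. We use the following theorem.

\medskip
\begin{theorem}[\cite{CK}]
\label{thm:CK}
There is an integer $\kappa$ so that every element of $\SL_3(\ZZ)$ is a product of at most $\kappa$ matrices of the form $e_{ij}^k$ with $k\in\ZZ$.
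\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $X$ be $m$-balanced. The group $\SL_3(\ZZ)$ acts by isometries on the $m$-balanced space $V=\ell_2(G;X)$ via $(\pi(\gamma)f)(g)=f(g\gamma)$. Let $U_1,\ldots,U_6$ be the images under $\pi$ of
\[
e_{12},\ e_{13},\ e_{23},\ e_{21},\ e_{31},\ e_{32},
\]
with indices taken modulo $6$. Each $U_i$ commutes with $U_{i-1}$ and $U_{i+1}$, and the commutator of these two is $U_i$ or $U_i^{-1}$. Let $P_i(M)=\frac1M\sum_{k=1}^MU_i^k$. This is a contraction, and
\begin{equation}
\label{eqn:avg}
\|U_i^sP_i(M)-P_i(M)\|\leq2|s|/M .
\end{equation}

Fix an integer $d\geq8$. A \emph{word} with exponents $(r_1,\ldots,r_6)\in[6]^6$ is a product
\[
P_{i_1}(2^{r_1d})\cdots P_{i_6}(2^{r_6d}),
\]
where $(i_1,\ldots,i_6)$ is $(1,2,3,4,5,6)$ or $(3,2,1,6,5,4)$. Let $F_d$ be the word in the first order with exponents $(1,3,1,1,3,1)$. Two kinds of moves change a word only slightly.

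{\em Rescaling.}
Suppose that the left and right neighbors of an interior factor have exponents $a$ and $b$. We may change the exponent of this factor, provided that its old and new values are both less than $a+b$. The word changes by $O(d\,1000^m2^{-d/(160m)})$ in operator norm.

To see this, it suffices to compare the lengths $M$ and $2M$ for each of the $O(d)$ powers of two with $2^d\leq M<2^{(a+b-1)d}$. Let $B$ and $A$ be the generators of the left and right neighbors. Let $Z$ be the middle generator or its inverse, so that $AB=ZBA$. Let $\xi$ be the image of a unit vector under the right neighbor, and let $\eta$ be a unit functional composed with the left neighbor. By~\eqref{eqn:avg}, condition~\eqref{eqn:inv} holds with
\[
N=2^{d/4},\qquad S=\frac{2^{bd}}{2N},\qquad T=\frac{2^{ad}}{2N}.
\]
Also $S,T,M\geq N$ and $ST\geq N^2M/4\geq NM$. Now apply Lemma~\ref{lem:main} to the intervals $[M]$ and $[2M]$, or to their negatives.

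{\em Reversing.}
If $r_2>r_1+r_3$ and $r_5>r_4+r_6$, we may reverse the first three factors and also the last three. The word changes by at most $4\cdot2^{-d}$. Indeed, $U_1^sU_3^t=U_2^{\pm st}U_3^tU_1^s$, and by~\eqref{eqn:avg} the middle factor absorbs $U_2^{\pm st}$ at a cost of at most $2\cdot2^{-d}$. The last three factors are treated in the same way.

The following moves lead from $F_d$ to $F_{2d}$. Here $\to$ is a rescaling and $\Rightarrow$ is a reversal.
\begin{align*}
(1,3,1,1,3,1)&\to(1,3,3,1,3,1)\to(1,3,3,5,3,1)\to(1,3,6,5,3,1)\\
&\to(1,3,6,6,3,1)\to(1,6,6,6,3,1)\to(1,6,6,6,6,1)\\
&\to(1,6,2,6,6,1)\to(1,6,2,2,6,1)\Rightarrow(2,6,1,1,6,2)\\
&\to(2,6,2,1,6,2)\to(2,6,2,2,6,2)\Rightarrow(2,6,2,2,6,2).
\end{align*}
Hence $F_8,F_{16},F_{32},\ldots$ converge in norm to an operator $Q$, at a rate that depends only on $m$. By~\eqref{eqn:avg}, $U_1Q=Q$. Fix $d=d(m)$ so that $\|F_d-Q\|\leq\frac1{4\kappa}$.

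Let $\Delta=\max_i\|U_if-f\|$. The operator $F_d$ is an average of products of at most $6\cdot2^{3d}$ generators, so $\|F_df-f\|\leq6\cdot2^{3d}\Delta$. For every $k\in\ZZ$,
\[
\|U_1^kf-f\|\leq2\|f-Qf\|\leq12\cdot2^{3d}\Delta+\frac{\|f\|}{2\kappa}.
\]
Rotating the indices gives the same bound for every $U_i$. By Theorem~\ref{thm:CK}, every $\gamma\in\SL_3(\ZZ)$ satisfies
\[
\|\pi(\gamma)f-f\|\leq12\kappa\,2^{3d}\Delta+\frac{\|f\|}2 .
\]
The average of the translates of $f$ over $G$ is zero, and so $\|f\|\leq24\kappa\,2^{3d}\Delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACHS} M.~Ahmed, T.-M.~Cheung, H.~Hatami and K.~Sareen. Communication complexity and discrepancy of halfplanes. In \emph{SoCG}, 2024.

\bibitem{AV} R.~I.~Arriaga and S.~Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning} 63, 2006.

\bibitem{ALMW} Y.~Ashlagi, R.~Livni, S.~Moran and T.~Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

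\bibitem{BCL} K.~Ball, E.~A.~Carlen and E.~H.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.

\bibitem{BD} S.~Ben-David. 2 notes on classes with Vapnik--Chervonenkis dimension 1. arXiv preprint, 2015.

\bibitem{BES} S.~Ben-David, N.~Eiron and H.~U.~Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{JMLR} 3, 2002.

\bibitem{Bourgain} J.~Bourgain. A Hausdorff--Young inequality for $B$-convex Banach spaces. \emph{Pacific J. Math.} 101, 1982.

\bibitem{CK} D.~Carter and G.~Keller. Bounded elementary generation of $\SL_n(\mathcal{O})$. \emph{Amer. J. Math.} 105, 1983.

\bibitem{FSSS} J.~Forster, N.~Schmitt, H.~U.~Simon and T.~Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. \emph{Machine Learning} 51, 2003.

\bibitem{GLS} A.~J.~Grove, N.~Littlestone and D.~Schuurmans. General convergence results for linear discriminant updates. \emph{Machine Learning} 43, 2001.

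\bibitem{Gurvits} L.~Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. \emph{Theoret. Comput. Sci.} 261, 2001.

\bibitem{HHL} H.~Hatami, K.~Hosseini and S.~Lovett. Sign rank vs discrepancy. In \emph{CCC}, 2020.

\bibitem{James64} R.~C.~James. Weak compactness and reflexivity. \emph{Israel J. Math.} 2, 1964.

\bibitem{James78} R.~C.~James. Nonreflexive spaces of type 2. \emph{Israel J. Math.} 30, 1978.

\bibitem{dLdlS} T.~de Laat and M.~de la Salle. Actions of higher rank groups on uniformly convex Banach spaces. arXiv:2303.01405, 2023.

\bibitem{Laf08} V.~Lafforgue. Un renforcement de la propri\'et\'e (T). \emph{Duke Math. J.} 143, 2008.

\bibitem{Laf09} V.~Lafforgue. Propri\'et\'e (T) renforc\'ee banachique et transformation de Fourier rapide. \emph{J. Topol. Anal.} 1, 2009.

\bibitem{MN} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES} 119, 2014.

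\bibitem{MS} S.~Mendelson and G.~Schechtman. The shattering dimension of sets of linear functionals. \emph{Ann. Probab.} 32, 2004.

\bibitem{MNPY} S.~Moran, I.~Nachum, I.~Panasoff and A.~Yehudayoff. On the perceptron's compression. arXiv preprint, 2018.

\bibitem{Nov} A.~B.~J.~Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{Opp} I.~Oppenheim. Banach property (T) for $\SL_n(\ZZ)$ and its applications. \emph{Invent. Math.} 234, 2023.

\bibitem{Pisier} G.~Pisier. Sur les espaces de Banach qui ne contiennent pas uniform\'ement de $\ell^1_n$. \emph{C. R. Acad. Sci. Paris} 277, 1973.

\bibitem{sphere} A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space. arXiv:2612.22918, 2026.

\end{thebibliography}

\appendix

\section{The Fourier estimate}
\label{app:fourier}

This appendix proves Lemma~\ref{lem:fourier}. Let $W=MD$, and define
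\[
\chi(u)=\max\{0,1-|u|/W\},\qquad g=c\chi,\qquad\psi=\frac{1_I}{|I|}-\frac{1_{I'}}{|I'|}.
\]
Then $\sum_ug(u)^2\leq2W$. On the support of $\psi$ we have $|g-c|\leq2/D$. By Parseval's identity, and since $g$ and $\psi$ are real,
\begin{equation}
\label{eqn:pars}
|c_I-c_{I'}|\leq\frac4D+2\int_0^{1/2}|\hat g(\theta)|\,|\hat\psi(\theta)|\,d\theta .
\end{equation}
The function $\psi$ sums to zero and is supported in $[-2M,2M]$, so $|\hat\psi(\theta)|\leq8\pi M\theta$. Summing two geometric series also gives $|\hat\psi(\theta)|\leq\frac1{M\theta}$ for $0<\theta\leq\frac12$.

{\em High frequencies.}
The integral of $|\hat\psi|^2$ over $[D^2/M,\frac12]$ is at most $\frac1{MD^2}$. By Cauchy--Schwarz, this range contributes at most $\sqrt{2/D}$ to the integral in~\eqref{eqn:pars}.

{\em The other frequencies.}
Cover $(0,D^2/M]$ by the intervals $\Theta_h=[\frac1{2h},\frac1h]$, where $h=2^\ell M/D^2$ and $\ell=0,1,2,\ldots$. Write $H=JRh$. We claim that
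\begin{equation}
\label{eqn:octave}
\int_{\Theta_h}|\hat g|^2\leq12R\,4^J\,\frac{H^2}W .
\end{equation}
If $H>W$, this follows from $\sum_ug(u)^2\leq2W$. Otherwise $h\leq MD$, so for each $\theta\in\Theta_h$ there is $\nu$ satisfying (a)--(c). Let $g_\nu(u)=\sum_v\nu(v)g(u+v)$. The function $\chi$ is $\frac1W$-Lipschitz, and $H/W\geq RD^{-3}$. So (a) and (b) give
\[
|g_\nu(u)|\leq\chi(u)\Big|\sum_v\nu(v)c(u+v)\Big|+\frac HW\leq\frac{2H}W .
\]
The support of $g_\nu$ has at most $2W+H\leq3W$ points, and $|\hat g_\nu|=|\hat g|\,|\hat\nu|$. By Parseval's identity and (c), the integral of $|\hat g|^2$ over the part of $\Theta_h$ within $\frac1{Rh}$ of $\theta$ is at most $4^J\cdot12H^2/W$. At most $R$ such parts cover $\Theta_h$, which proves~\eqref{eqn:octave}.

The bounds on $\hat\psi$ give
\[
\int_{\Theta_h}|\hat\psi|^2=O\Big(\frac1h\min\Big\{\frac Mh,\frac hM\Big\}^2\Big).
\]
By Cauchy--Schwarz and~\eqref{eqn:octave},
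\[
\int_{\Theta_h}|\hat g|\,|\hat\psi|
=O\bigg(\frac{R^{3/2}J2^J}{\sqrt D}\,\min\Big\{\Big(\frac Mh\Big)^{1/2},\Big(\frac hM\Big)^{3/2}\Big\}\bigg).
\]
The values of $h$ form a geometric sequence, so the minima sum to $O(1)$. Since $\sqrt D=4^J$, the right-hand side of~\eqref{eqn:pars} is $O(R^{3/2}J2^{-J})$. \qed

\end{document}
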